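# Multiscale SVD of Arbitrary Measures: The Sample Complexity of Jones' β-Numbers under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones' β-number measures how far the part of a distribution in a ball of radius $r$ is from a $k$-dimensional plane. It is a function of the multiscale singular values. Little, Maggioni and Rosasco estimate these from about $k\log k$ points in the ball, under geometric hypotheses and for noise shorter than $r$. We determine how many points are needed when the distribution is arbitrary. Suppose that Gaussian noise of known covariance $\sigma^2I_D$ is added to points drawn from the ball. For $k$ large, $D\ge k^2$ and $1/\log k\le\epsilon\le\epsilon_0$, estimating the squared β-number to accuracy $\epsilon$ takes

$$\frac{k}{\epsilon^2\log k}+\frac{k^2\sigma^4D/r^4}{\epsilon^4\log^4k}$$

points, up to universal constants. The same holds for the top $k$ squared singular values, with summed error $\epsilon r^2$. The noise term is forced already by uniform measures on flat parallelepipeds. The matching estimator needs no flatness, independence of coordinates or bound on the condition number. Under a volume growth condition and for sufficiently small noise, the first term remains the answer when the ball itself must be found from noisy data.

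## 1 Introduction

We are interested in how much data it takes to find out whether a high-dimensional point cloud is close to a $k$-dimensional plane, at a given location and scale. Little, Maggioni and Rosasco [1] approach this through the covariance of the data in a ball. They assume that the distribution is nearly flat and well conditioned there, and that the length $\sigma\sqrt D$ of the noise is below the radius. They show that roughly $k\log k$ points in the ball then give an accurate covariance matrix.

Section 2 of [1] also raises a question about general measures: how does the accuracy of an empirical β-number depend on the sample size, on $k$, on $D$ and on the noise? Here flatness cannot be assumed, since it is what one is trying to measure. We answer the minimax form of this question, in the range stated in the abstract, in two steps.

(i) We prove a lower bound for all estimators. Its sampling term is familiar from discrete distribution estimation. Its noise term comes from two families of flat bodies whose β-numbers differ but whose noisy samples cannot be told apart.

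(ii) We construct one estimator that attains both terms for every measure on the ball. To our knowledge this is new even without noise. It extends the $k/\log k$ theorem of Valiant and Valiant [4] from the probabilities of a discrete distribution to the covariance eigenvalues of any bounded random vector.

Our loss sums the errors in the eigenvalues. It is weaker than the operator-norm loss of [1], and we do not estimate the plane itself.

## 2 Multiscale Geometric Analysis from Few Samples

Let $\mu$ be a probability measure on $\mathbb R^D$, and let $\nu=\mu_{z,r}$ be its normalized restriction to the closed ball $B_z(r)$. The eigenvalues $\lambda_1^2\ge\lambda_2^2\ge\dots$ of the covariance of $\nu$ are the multiscale squared singular values. The $L^2$ version of Jones' β-number [2] is given by

$$\beta_k^2=\frac1{r^2}\inf_{\Pi}\int \operatorname{dist}(x,\Pi)^2\,d\nu(x)=\frac1{r^2}\sum_{i>k}\lambda_i^2,$$

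where $\Pi$ ranges over affine $k$-planes. Any $k+1$ points lie in such a plane, so the empirical β-number of a sample of that size is zero.

### 2.1 Example: measures on the coordinate axes

Let $\nu$ give mass $p_i/2$ to each of $\pm e_i$. Its covariance eigenvalues are the $p_i$, and $\beta_k^2$ is the mass outside the $k$ heaviest axes. A sample of $o(k)$ points misses most of those axes. Still, the numbers of pairs, triples and larger groups of points that share an axis carry information about the $p_i$.

A general measure produces no such repetitions. We replace them by products of inner products around cycles of distinct sample points:

$$\langle x_1,x_2\rangle\langle x_2,x_3\rangle\cdots\langle x_p,x_1\rangle .$$

In the example this product is $1$ when all the points share an axis, and $0$ otherwise. The difficulty is to control sums of long cycles when the measure is arbitrary, some eigenvalues are far larger than $1/k$, and every inner product is noisy.

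## 3 Setting and Main Results

### 3.1 Notation

The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\approx$ hide such constants. We set

$$L=\log k,\qquad \eta=\sigma^2\sqrt D/r^2 .$$

Total variation distance is written TV. The pairing $\langle x,y\rangle=x^Ty$ is bilinear, also for complex vectors. We write $[x]_a^b$ for the point of $[a,b]$ nearest to $x$.

Fix an even Schwartz probability density $h$ whose Fourier transform $\mathcal Fh$ is nonnegative and supported in $[-1,1]$. For example, normalize the square of the Fourier transform of a smooth, even, nonnegative bump on $[-\frac12,\frac12]$.

### 3.2 Problem Setting

We observe $n$ independent copies of $X+\sigma N$, where $X\sim\nu$ and $N\sim\mathcal N(0,I_D)$ are independent. This is the model of [1, Proposition 1], in which noise is added after the ball is selected. Theorem 2 treats selection from noisy data.

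Estimators may be randomized, and they know $k,D,r,\sigma,\epsilon$. We consider two goals:

$$|\hat\beta_k^2-\beta_k^2|\le\epsilon,\qquad\qquad \sum_{i\le k}|\hat\lambda_i^2-\lambda_i^2|\le\epsilon r^2. \tag{3.1}$$

Let $n_\beta$ and $n_\lambda$ be the least sample sizes at which the first and the second goal, respectively, can be met with probability at least $2/3$ for every probability measure $\nu$ on $B_z(r)$.

### 3.3 Assumptions

Throughout, $k\ge k_0$, $\epsilon\le\epsilon_0$ and $D\ge k^2$, where $k_0$ and $\epsilon_0$ are universal constants. The condition on $D$ is that of [1, Theorem 1].

### 3.4 Main results

**Theorem 1.** *Let the assumptions of Section 3.3 hold. If $\epsilon\ge1/\log k$, then for every $\sigma\ge0$,*

$$n_\beta\approx n_\lambda\approx\frac{k}{\epsilon^2\log k}+\frac{k^2\eta^2}{\epsilon^4\log^4k}.$$

*If $\sigma\sqrt D\le r$, then $n_\beta\approx n_\lambda\approx k/(\epsilon^2\log k)$ in the larger range $\epsilon\ge k^{-1/10}$.*

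For fixed $\epsilon$ and $n\approx k$, the largest tolerable noise in this model therefore has order

$$\sigma\approx \frac{r\log k}{(kD)^{1/4}}.$$

For comparison, a single eigenvalue of size $r^2/k$ separates from the noise spectrum only when $n\gtrsim k^2\eta^2$ [14]. The noise term of Theorem 1 is smaller than this by a factor $\log^4k$.

Now suppose that we observe $n$ noisy samples from the whole of $\mu$, together with an independent noisy center $\tilde Z=z+\sigma N_0$. We keep one hypothesis from [1, (3.6)], the volume growth bound

$$\mu(B_z(tr))\le t^{2k}\mu(B_z(r))\qquad(t\ge1). \tag{3.2}$$

**Theorem 2 (noisy balls).** *Let the assumptions of Section 3.3 hold, with $\epsilon\ge k^{-1/10}$ and*

$$\sigma/r+\eta\le \frac{c\,\epsilon}{k\log k}.$$

*There is an estimator that meets both goals (3.1) for $\mu_{z,r}$, with probability at least $2/3$, whenever (3.2) holds and*

$$n\,\mu(B_z(r))\ge \frac{Ck}{\epsilon^2\log k}.$$

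*If $C$ is replaced by a small enough universal constant, neither goal can be met for all such $\mu$ and $n$.*

The noise condition holds in the scaling studied in [1], where $\sigma\sqrt D$ is fixed and $D$ is sufficiently large.

#### 3.4.1 Technical Results

Both theorems follow from two propositions.

**Proposition 1 (lower bounds).** *Under the assumptions of Section 3.3:*

*(i) If $\epsilon\ge k^{-1/10}$, then $n_\beta,n_\lambda\gtrsim k/(\epsilon^2L)$.*

*(ii) If $\epsilon\ge1/L$, then $n_\beta,n_\lambda\gtrsim k^2\eta^2/(\epsilon L)^4$. This holds even when $\nu$ is known to be uniform on a $2k$-dimensional parallelepiped centered at $z$.*

*Proof.* See Appendix 6. ∎

**Proposition 2 (upper bound).** *Under the assumptions of Section 3.3, let $\epsilon\ge k^{-1/8}$ and*

$$n\ge C_1\Big(\frac{k}{\epsilon^2L}+\frac{k^2\eta^2}{\epsilon^4L^4}\Big), \tag{3.3}$$

*where $C_1$ is a large universal constant. From $4n$ observations, and without knowing $z$, the algorithm of Section 4 meets both goals (3.1) with $C\epsilon$ in place of $\epsilon$, with probability at least $1-k^{-1/20}$.*

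*Proof.* See Appendix 7. ∎

*Proof of Theorem 1.* Combine Proposition 1 with Proposition 2, applied at accuracy $\epsilon/C$. If $\sigma\sqrt D\le r$, then $k^2\eta^2\le k^2/D\le1$, so the first term of (3.3) dominates. ∎

*Proof of Theorem 2.* Measures supported in $B_z(r)$ satisfy (3.2), and $z$ is fixed in the proof of Proposition 1(i). This gives the lower bound.

For the upper bound take $z=0$ and $r=1$, and write $B=B_0(1)$. Let $\epsilon'$ be a small constant multiple of $\epsilon$, and put $\tau=\epsilon'/k$.

For each observation $\tilde X_i$, draw a fresh standard Gaussian $N_i'$ and form $V_i=\tilde X_i+\sigma N_i'$ and $Y_i=\tilde X_i-\sigma N_i'$. The noise vectors in $V_i$ and $Y_i$ are independent. Keep $Y_i$ if

$$\|V_i-\tilde Z\|^2-3\sigma^2D\le1+\tau .$$

Given $X_i=x$, the left side equals $\|x\|^2+2\sqrt3\sigma\langle x,G\rangle+3\sigma^2(\|G\|^2-D)$, with $G$ standard Gaussian. It deviates from $\|x\|^2$ by $t$ or more with probability at most $Ce^{-ct/(\sigma\|x\|+\eta)}$.

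Let $w(x)$ be the probability of keeping the point, given $x$ and $\tilde Z$. For $\|x\|>1+\tau$ we have $\|x\|^2-1-\tau\ge\|x\|(\|x\|-1)$. The noise condition therefore gives

$$\mathbb E[1-w(x)]\le k^{-10}\quad(\|x\|\le1),\qquad \mathbb E\,w(x)\le k^{-10(\|x\|-1)/\tau}\quad(\|x\|>1+\tau).$$

By (3.2), the shell $1+l\tau<\|x\|\le1+(l+1)\tau$ has mass at most $e^{2(l+1)}\mu(B)$. Sum over $l\ge1$ and apply Markov's inequality. With probability at least $0.99$ over $\tilde Z$,

$$\int_B(1-w)\,d\mu+\int_{\|x\|>1+\tau}w\,d\mu\le k^{-8}\mu(B).$$

Fix such a $\tilde Z$. The kept points are independent samples from the normalization of $w\mu$, with independent noise of covariance $2\sigma^2I_D$. With probability at least $0.99$ there are at least $n\mu(B)/2$ of them.

Since $k\eta\le1$, Proposition 2 at accuracy $\epsilon'$ needs only $O(k/(\epsilon'^2L))\le k^2$ of these points. Up to TV error $2k^{-6}$, they are noisy samples from the normalized restriction $\nu'$ of $w\mu$ to $B_0(1+\tau)$.

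By (3.2), $\mathrm{TV}(\nu',\mu_{0,1})\lesssim (e^{2k\tau}-1)+k^{-8}\lesssim\epsilon'$. The two covariances thus differ by $O(\epsilon')$ in trace norm. By Lidskii's inequality, their ordered eigenvalues differ by $O(\epsilon')$ in $\ell^1$. Applying Proposition 2 to $\nu'$ finishes the proof. ∎

## 4 An algorithm for estimating the singular values

Rescale so that $r=1$.

**Step 1: centering and splitting.** Pair the observations and take half the difference of each pair. To each result, add and subtract one fresh Gaussian vector of covariance $\sigma^2I_D/2$. This produces independent copies of

$$(Y^+,Y^-)=(X+\sigma N^+,\ X+\sigma N^-).$$

Here $X,N^+,N^-$ are independent, $N^\pm$ are standard Gaussian, $\|X\|\le1$, and $\Sigma=\mathbb E XX^T$ is half the covariance of $\nu$.

In this section and in Appendix 7, $\lambda_i^2$ denotes the eigenvalues of $\Sigma$, so $\sum_i\lambda_i^2\le1$. The outputs are to be doubled at the end.

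**Step 2: cycles.** Use a Poisson number of these copies, with mean $n$. The available $2n$ copies suffice except with probability $e^{-n/3}$. Put $A_i=Y_i^+(Y_i^-)^T$ and

$$\hat M_p=n^{-p}\sum_{i_1,\dots,i_p\text{ distinct}}\operatorname{tr}(A_{i_1}\cdots A_{i_p}),\qquad \hat\Psi(\omega)=\sum_{p\ge1}\frac{(-\omega^2)^p}{(2p)!}\hat M_p .$$

The last sum is finite. Since $\mathbb EA_i=\Sigma$, we have $\mathbb E\hat M_p=\operatorname{tr}\Sigma^p$. Thus $\hat\Psi$ estimates

$$\Psi(\omega)=\sum_i(\cos\omega\lambda_i-1).$$

**Step 3: counting.** Let $K$ be the probability density proportional to $\int_{t}^\infty xh(x)\,dx$. It is even, Schwartz and decreasing on $[0,\infty)$, and $\mathcal FK$ is supported in $[-1,1]$. For $\alpha\ge1$ put $G_\alpha=\mathbf 1_{[-\alpha,\alpha]}*K$. By Fourier inversion,

$$\phi_\alpha(t):=1-\frac{G_\alpha(t)}{G_\alpha(0)}=\int_0^1w_\alpha(\omega)(\cos\omega t-1)\,d\omega,\qquad w_\alpha(\omega)=-\frac{2\,\mathcal FK(\omega)\sin\alpha\omega}{\pi G_\alpha(0)\,\omega}. \tag{4.1}$$

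Set $\rho_0=\epsilon/\sqrt k$ and $\gamma=k^{-1/8}$. For $y\in[\rho_0,1]$, let $\rho=\max(\rho_0,\gamma y)$. We estimate the number of $\lambda_i$ exceeding $y$ by

$$\hat H(y)=\int_0^1w_{y/\rho}(\omega)\,\hat\Psi(\omega/\rho)\,d\omega .$$

**Step 4: output.** Return

$$\hat\lambda_i^2=\int_{\rho_0}^12y\,[\hat H(y)-i+1]_0^1\,dy\quad(i\le k),\qquad \hat\beta_k^2=\hat M_1-\sum_{i\le k}\hat\lambda_i^2 .$$

Step 2 sums over all cycles, and we make no claim about running time.

## 5 Overview of previous work

Without noise, the empirical residual variance of an arbitrary bounded distribution has error $O(\sqrt{k/n})$ (see [3]). This gives $n_\beta\lesssim k/\epsilon^2$, the best earlier bound we know at this generality.

For discrete distributions on $k$ symbols, Valiant and Valiant [4] found the sample size $k/\log k$. Han, Jiao and Weissman [5] obtained the minimax rate for the sorted probabilities. These results correspond to Section 2.1. Proposition 1(i) is a version of their lower bounds, included for completeness. Priors with matching moments are a standard tool [6, 7].

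Cycle statistics are due to Li, Nguyen and Woodruff [8] and to Kong and Valiant [9]. The latter estimate covariance spectra from sublinearly many samples. They require a linear image of independent coordinates, and their error scales with the ambient dimension times a bound on the largest eigenvalue. Proposition 2 has neither restriction.

For the spectrum of a $d$-dimensional quantum state, Wang [10] and Bakshi, Singh and Tan [11] obtain the copy complexity $d^2/(\epsilon\log d)^4$ when $\epsilon\ge1/\log d$. The upper bound uses Chebyshev moments and Efron–Stein decompositions. That is a different statistical experiment, but its fourth power of the logarithm is the closest precedent for our noise term.

The second moment calculation for a single spike in Section 6.3 is standard (see [12]). So is the device of splitting a Gaussian observation into two independent ones.

## 6 Appendix: Proof of Proposition 1

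Take $z=0$, $r=1$ and $m=\lceil4L\rceil$.

### 6.1 Two priors

**Lemma 1.** *There are universal constants $c_1,C_0>0$ with the following property. Let $\theta,\Lambda>0$ satisfy $2\le\Lambda/\theta\le m^2/C_0$. Then there are atomless laws $\pi_0,\pi_1$ on $[0,\Lambda]$ with the same first $m$ moments, and numbers $d_0,d_1$ with*

$$\frac{c_1\sqrt{\theta\Lambda}}{2m}\le\Delta:=d_1-d_0\le\theta,$$

*such that the following holds for $j=0,1$. Among $2k$ independent draws from $\pi_j$, let $S^+$ be the sum of the $k$ largest and $S^-$ the sum of the $k$ smallest. With probability at least $0.99$, for both signs,*

$$|S^\pm-k(\theta\pm d_j)|\le k\Delta/100. \tag{6.1}$$

*Proof.* Let $T_j$ have density $h(t)(1+(-1)^j\cos2t)$. The characteristic functions of $T_0$ and $T_1$ agree on $[-1,1]$. The identity $|t|=\pi^{-1}\int_{\mathbb R}(1-\cos\omega t)\omega^{-2}d\omega$ gives

$$c_1:=\mathbb E|T_1|-\mathbb E|T_0|=\frac2\pi\int\frac{\mathcal Fh(\omega-2)}{\omega^2}\,d\omega>0 .$$

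Choose $\varphi\in(0,\pi/4]$ with $\sin^2\varphi=\theta/\Lambda$. Let $\pi_j$ be the law of

$$\xi=\tfrac\Lambda2\big(1-\cos(2\varphi+T_j/m)\big).$$

The powers of $\xi$ up to order $m$ are combinations of $e^{i\omega T_j}$ with $|\omega|\le1$, so the moments match.

Put $\delta=\sqrt{\theta\Lambda}\cos\varphi/m$ and $d_j=\delta\,\mathbb E|T_j|$. Then $\Delta=c_1\delta$ has the stated bounds when $C_0$ is large. Taylor's formula gives

$$|\xi-\theta-\delta T_j|\le\frac{\Lambda T_j^2}{4m^2}\le\frac{\delta T_j^2}{\sqrt{C_0}} .$$

The law of $T_j$ is fixed and symmetric. Take $2k$ copies of it. By the law of large numbers, the sums of the upper and lower halves, divided by $k$, tend to $\pm\mathbb E|T_j|$, and the average of the squares tends to $\mathbb ET_j^2$. Both half sums are $1$-Lipschitz in $\ell^1$. Choosing first $C_0$ and then $k_0$ large gives (6.1). ∎

**Lemma 2.** *Let $\ell_x$, for $x\in[0,\Lambda]$, be densities with respect to a probability measure $Q$. Suppose that*

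$$\int\ell_x\ell_{x'}\,dQ=\sum_{l\ge0}a_l\,\psi(x)^l\psi(x')^l,$$

*where $\psi:[0,\Lambda]\to[0,1]$ is affine and $0\le a_l\le4^{-l}$ for $l>m$. Then the mixtures of $\ell_x$ under $\pi_0$ and $\pi_1$ are within $2^{-m}$ in TV.*

*Proof.* The squared $L^2(Q)$ distance between the mixtures is $\sum_la_l\big(\int\psi^l\,d(\pi_0-\pi_1)\big)^2$. The terms with $l\le m$ vanish, and the others sum to at most $4^{-m}$. ∎

Put $t=C_2\epsilon m$ with $C_2=\max(1,400/c_1)$. Choose $\epsilon_0$ so that $t^2\le m^2/C_0$. Both constructions below have $\sqrt{\theta\Lambda}\ge t/(20k)$, and hence $k\Delta\ge10\epsilon$.

We shall use the following testing argument. Suppose that under prior $j$, with probability at least $0.98$, the measure lies in the unit ball and the target is within $k\Delta/10$ of a number $b_j$, where $|b_0-b_1|=k\Delta$. An estimator meeting its goal then gives a test with both error probabilities below $0.4$, even after a further loss of $0.01$. This is impossible if the two laws of the data are within $0.1$ in TV. The target is $\beta_k^2$ for $n_\beta$, and $\sum_{i\le k}\lambda_i^2$ for $n_\lambda$.

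### 6.2 Sampling

It suffices to treat $\sigma=0$, since an estimator can add its own noise. Set

$$\theta=\frac{\min(1,t/2)}{2k},\qquad \Lambda=\max(4,t^2)\,\theta,\qquad b=\frac1{2k}-\theta .$$

Then $\sqrt{\theta\Lambda}=t/(2k)$ and $\Lambda^2/(b+\Lambda)\le2t^2/k$.

Draw $\xi_1,\dots,\xi_{2k}$ from $\pi_j$, and put $S=\sum_i(b+\xi_i)$. Give each of $\pm e_i$ mass $(b+\xi_i)/(2S)$. On the event (6.1),

$$|S-1|\le k\Delta/50,\qquad |\beta_k^2-(\tfrac12-kd_j)|\le3k\Delta/100,\qquad \sum_{i\le k}\lambda_i^2=1-\beta_k^2 .$$

Let $n=\lfloor ck/(\epsilon^2L)\rfloor$, and consider independent Poisson counts with means $2n(b+\xi_i)$. On (6.1), their total is at least $n$ with probability at least $0.99$. Random ordering and random signs then produce $n$ independent samples from the measure. So it is enough to compare the laws of the counts.

For one count, take $Q$ to be Poisson with mean $2n(b+\Lambda)$. Then

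$$\int\ell_x\ell_{x'}\,dQ=\exp\frac{2n(\Lambda-x)(\Lambda-x')}{b+\Lambda}.$$

For small $c$ we have $2n\Lambda^2/(b+\Lambda)\le4nt^2/k\le m/(4e)$. Since $l!\ge(l/e)^l$, Lemma 2 applies with $\psi(x)=1-x/\Lambda$. The two laws of all the counts are therefore within $2k\,2^{-m}<0.1$ in TV. This proves (i).

### 6.3 Noise

Let $\sigma>0$. Since $\epsilon\ge1/L$, we have $t\ge4$. Set $\theta=1/(20k)$ and $\Lambda=t^2\theta$.

Draw $\xi_1,\dots,\xi_{2k}$ from $\pi_j$. Independently, draw $u_1,\dots,u_{2k}$ uniformly from $\{\pm D^{-1/2}\}^D$. Given these, let $\nu$ be the law of

$$X=\sum_{i\le2k}\sqrt{\xi_i}\,\zeta_i\,u_i ,$$

where the $\zeta_i$ are independent and uniform on $[-\sqrt3,\sqrt3]$.

Let $U$ be the matrix with columns $u_i$. With probability at least $0.99$, all its singular values are within $C\sqrt{k/D}\le Ck^{-1/2}$ of $1$ [15, Theorem 5.39]. Suppose that this event and (6.1) both hold. Then $\nu$ is uniform on a $2k$-dimensional parallelepiped, and $\|X\|^2\le3\|U\|^2\sum_i\xi_i\le1$.

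The covariance of $\nu$ is $U\operatorname{diag}(\xi)U^T$. Its nonzero eigenvalues are the ordered $\xi_i$, up to factors $1+O(k^{-1/2})$. The two targets are therefore $S^-+O(k^{-1/2})$ and $S^++O(k^{-1/2})$. These errors are negligible compared with $k\Delta\ge10/L$.

It remains to compare the laws of the data. The $D\times n$ data matrix is

$$\sum_{i\le2k}\sqrt{\xi_i}\,u_iv_i^T+\sigma\mathbf N,$$

where the $v_i$ are uniform on $[-\sqrt3,\sqrt3]^n$, $\mathbf N$ is standard Gaussian, and all summands are independent.

Consider one spike first. Let $Q$ be the law of $\sigma\mathbf N$, and let $\ell_x$ be the density of $\sqrt x\,uv^T+\sigma\mathbf N$, with $u$ and $v$ averaged out. With independent copies $u',v'$,

$$\int\ell_x\ell_{x'}\,dQ=\mathbb E\exp\big(\sqrt{xx'}\,\langle u,u'\rangle\langle v,v'\rangle/\sigma^2\big).$$

Both inner products are sums of independent, symmetric, bounded variables. Their odd moments vanish, and

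$$\mathbb E\langle u,u'\rangle^{2l}\le(2l-1)!!\,D^{-l},\qquad \mathbb E\langle v,v'\rangle^{2l}\le(2l-1)!!\,(9n)^l .$$

Since $((2l-1)!!)^2\le(2l)!$, the expansion in Lemma 2 holds with $\psi(x)=x/\Lambda$ and $a_l\le(9n\Lambda^2/\eta^2)^l$. The lemma applies whenever

$$n\le\frac{\eta^2}{36\Lambda^2}\approx\frac{k^2\eta^2}{(\epsilon L)^4}.$$

Now change the laws of the $\xi_i$ from $\pi_0$ to $\pi_1$ one at a time. At each step the other spikes form an independent additive term, which cannot increase TV. The total distance is at most $2k\,2^{-m}<0.1$. This proves (ii). ∎

## 7 Appendix: Proof of Proposition 2

We first bound the variance of an exponential generating function of the cycles. A contour integral transfers the bound to $\hat\Psi$. A deterministic smoothing argument then recovers the singular values.

### 7.1 The variance of the cycle series

For $s\in\mathbb C$ put

$$\hat F(s)=\sum_{p\ge1}\frac{(-s)^p}{p!}\hat M_p,\qquad F(s)=\mathbb E\hat F(s)=\operatorname{tr}(e^{-s\Sigma}-I).$$

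**Lemma 3.** *Suppose $\operatorname{Re}(1/s)\ge32/n$, and put $\chi=32|s|^2/n$. Then*

$$\mathbb E|\hat F(s)-F(s)|^2\le6\chi(1+\eta^2)\exp\Big(2\eta\sqrt\chi+\frac{\chi(\eta+\eta^2)}{\sqrt D}\Big).$$

*Proof.* The hypothesis says that $\operatorname{Re}s\ge\chi$.

**Orthogonal expansion.** We use the following identity [13, Theorem 1.1]. For a square-integrable function $G$ of a Poisson process with intensity $nP$,

$$\operatorname{Var}G=\sum_{j\ge1}\frac{n^j}{j!}\|f_j\|_{L^2(P^j)}^2,\qquad f_j(a_1,\dots,a_j)=\mathbb E\,\mathsf D_{a_1}\cdots \mathsf D_{a_j}G .$$

Here $\mathsf D_aG$ is the change in $G$ when the point $a$ is added. The identity applies to $\hat F(s)$, because $|\hat F(s)|\le D\prod_i(1+|s|\|A_i\|/n)$ and the right side is square integrable.

The iterated difference retains exactly the cycles through all $j$ added points. Taking the expectation replaces each sum over another point by $n\Sigma$. Writing $A_1,\dots,A_j$ for the added points, we get

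$$f_j=n^{-j}\,\partial_{t_1}\cdots\partial_{t_j}\operatorname{tr}e^{-s(\Sigma+t_1A_1+\dots+t_jA_j)}\Big|_{t=0}.$$

By Duhamel's formula and cyclicity of the trace, $f_j=(-s/n)^j\operatorname{Sym}g$, where

$$g=\mathbb E_\delta\prod_{l=1}^j\langle Y_l^-,B_lY_{l+1}^+\rangle,\qquad B_l=e^{-s\delta_l\Sigma}.$$

Indices are taken modulo $j$, the vector $\delta$ is uniform on the simplex $\{\delta_l\ge0,\ \sum_l\delta_l=1\}$, and $\operatorname{Sym}$ averages over permutations of the $j$ points. Each $B_l$ is symmetric and has norm at most $1$.

Call the $l$-th factor the edge $l\to l+1$. Substituting $Y^\pm=X+\sigma N^\pm$ splits $g$ into $4^j$ terms. Fix one term $g_*$. Suppose it has $p$ edges with signal at both ends, $u$ mixed edges, and $q$ edges with noise at both ends.

Let $g_*^\pi$ be $g_*$ with its points relabeled by a uniformly random permutation $\pi$. Since $\operatorname{Sym}$ is an orthogonal projection,

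$$\|\operatorname{Sym}g_*\|^2=\mathbb E_\pi\,\mathbb E\big[g_*\overline{g_*^\pi}\big].$$

**Noise edges.** Condition on $\pi$, on the signal vectors, and on the two copies of $\delta$. Each of $g_*$ and $g_*^\pi$ is multilinear in $u+2q$ noise vectors. The expectation vanishes unless these are the same vectors.

If they are the same, integrating them out joins the mixed and noise edges into paths and loops. Apart from powers of $\sigma$, a path contributes $\langle X_a,BX_b\rangle$ and a loop contributes $\operatorname{tr}B$, where $B$ is a product of contractions. These have modulus at most $1$ and $D$, respectively.

A loop alternates between noise edges of $g_*$ and noise edges of $g_*^\pi$. Let $f$ be the number of noise edges of $g_*$ that are also directed edges of the relabeled cycle. A loop that uses only one edge of $g_*$ must use one of these $f$ edges. Hence there are at most $(q+f)/2$ loops.

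A uniformly random directed $j$-cycle contains $a$ prescribed edges of the original cycle with probability $(j-1-a)!/(j-1)!$ if $a<j$, and $1/(j-1)!$ if $a=j$. Both are at most $j/a!$. Therefore

$$\mathbb E_\pi D^{(q+f)/2}\le D^{q/2}\,\mathbb E_\pi(1+\sqrt D)^f\le j\sum_{a+b=q}\frac{q!}{(a!)^2\,b!}D^{a+b/2}.$$

Let $R$ be the product of the signal edges of $g_*$. Cauchy–Schwarz in the signal vectors and in $\delta$ gives

$$\|\operatorname{Sym}g_*\|^2\le j\,\sigma^{2u+4q}\;\mathbb E|R|^2\sum_{a+b=q}\frac{q!}{(a!)^2\,b!}D^{a+b/2}. \tag{7.1}$$

**Signal edges.** For every real $x$ with $\|x\|\le1$,

$$\int_0^\infty\mathbb E\,|\langle x,e^{-st\Sigma}X\rangle|^2dt=\int_0^\infty\langle x,\Sigma e^{-2t(\operatorname{Re}s)\Sigma}x\rangle\,dt\le\frac1{2\operatorname{Re}s}\le\frac1{2\chi}. \tag{7.2}$$

The bound does not depend on $\Sigma$, which is why large eigenvalues do no harm.

Suppose $p<j$, so that the signal edges form disjoint paths. Parametrize the simplex by omitting the coordinate of one non-signal edge. The density of $\delta$ is then $(j-1)!$. Enlarge the domain so that each signal coordinate runs over $[0,\infty)$, while the other $u+q-1$ coordinates run over a simplex of volume $1/(u+q-1)!$. Applying (7.2) successively from the end of each path gives

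$$\mathbb E|R|^2\le\frac{(j-1)!}{(u+q-1)!}(2\chi)^{-p}\le\frac{j!}{u!\,q!}(2\chi)^{-p}. \tag{7.3}$$

If $p=j$, first bound one edge by $1$. The same argument gives $\mathbb E|R|^2\le(j-1)!\,(2\chi)^{1-j}$.

**Summation.** We have $\|\operatorname{Sym}g\|^2\le16^j\max_{g_*}\|\operatorname{Sym}g_*\|^2$ and $j\,16^j(|s|^2/n)^j\le\chi^j$. Bound the maximum by the sum of the above estimates over all $(p,u,q)$. The terms with $p=j$ contribute at most $\sum_j\chi2^{1-j}=2\chi$ to the variance.

Put $x_1=\chi\sigma^2=\chi\eta/\sqrt D$, $x_2=\chi\eta^2$ and $x_3=\chi\eta^2/\sqrt D$. By (7.1) and (7.3), the remaining terms contribute at most

$$\sum_{p\ge0}2^{-p}\sum_{(u,a,b)\ne(0,0,0)}\frac{x_1^u}{u!}\,\frac{x_2^a}{(a!)^2}\,\frac{x_3^b}{b!}\le2(x_1+x_2+x_3)\,e^{x_1+2\sqrt{x_2}+x_3}.$$

Here we removed one factor $x_i$ from each term and used $\sum_ax^a/(a!)^2\le e^{2\sqrt x}$. Since $1+\eta+2\eta^2\le3(1+\eta^2)$, the lemma follows. ∎

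### 7.2 From exponentials to cosines

**Lemma 4.** *Under (3.3), for $0<\omega\le1/\rho_0$,*

$$\mathbb E|\hat\Psi(\omega)-\Psi(\omega)|\le\omega^2k^{-0.45}.$$

*Moreover, $\mathbb E|\hat M_1-\operatorname{tr}\Sigma|\le2k^{-0.45}$.*

*Proof.* Put $s_0=25k/(\epsilon^2L)$, and suppose $\operatorname{Re}(1/s)\ge1/s_0$. Then $|s|\le s_0$. For large $C_1$, condition (3.3) gives

$$n\ge32s_0,\qquad \chi\le s_0,\qquad \eta\sqrt\chi\le L/100,\qquad (1+\eta^2)/n\le2L/k .$$

Since $D\ge k^2$, we also have $\chi(\eta+\eta^2)/\sqrt D\le(L\sqrt{s_0}+L^2)/k\le1$. For large $k$, Lemma 3 therefore yields

$$\mathbb E|\hat F(s)-F(s)|\le|s|\,k^{-0.48}. \tag{7.4}$$

Let $\mathcal C$ be the vertical line $\operatorname{Re}v=L/100$. For $p\ge1$, Laplace's formula for the reciprocal gamma function reads

$$\frac1{2\pi i}\int_{\mathcal C} e^vv^{-p-1/2}\,dv=\frac1{\Gamma(p+1/2)}=\frac{4^pp!}{\sqrt\pi\,(2p)!}.$$

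Summing over $p$, with absolute convergence, gives

$$\hat\Psi(\omega)-\Psi(\omega)=\frac1{2i\sqrt\pi}\int_{\mathcal C} e^v\,(\hat F-F)\Big(\frac{\omega^2}{4v}\Big)\,v^{-1/2}\,dv .$$

On $\mathcal C$ we have $\operatorname{Re}(4v/\omega^2)\ge L\rho_0^2/25=1/s_0$, so (7.4) applies. The expected modulus is at most $Ck^{0.01}\omega^2k^{-0.48}\int_{\mathcal C}|v|^{-3/2}|dv|$, which proves the first claim. For the second, divide by $\omega^2$, let $\omega\to0$, and use Fatou's lemma. ∎

### 7.3 From cosines to singular values

Let $H(y)=\#\{i:\lambda_i>y\}$. With $\rho=\max(\rho_0,\gamma y)$ as in Section 4, let

$$\bar H(y)=\sum_i\phi_{y/\rho}(\lambda_i/\rho).$$

**Lemma 5.** *We have*

$$\int_{\rho_0}^12y\,\big|\min(\bar H(y),k)-\min(H(y),k)\big|\,dy\lesssim\epsilon .$$

*Proof.* The function $G_\alpha$ is even and decreasing on $[0,\infty)$, and $G_\alpha(0)\ge c$. Hence $0\le\phi_\alpha\le1$. We claim that for $t\ge0$,

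$$|\phi_\alpha(t)-\mathbf 1_{t>\alpha}|\lesssim\min(1,t/\alpha)^2\,(1+|t-\alpha|)^{-2}. \tag{7.5}$$

For $t\ge\alpha/2$, the left side is at most $C\int_{|t-\alpha|}^\infty K$, which suffices. For $t\le\alpha/2$, use $G_\alpha'(0)=0$ and $|G_\alpha''|\lesssim\alpha^{-4}$ on $[0,\alpha/2]$.

Put $E_i(y)=|\phi_{y/\rho}(\lambda_i/\rho)-\mathbf 1_{\lambda_i>y}|$ and $y_1=(\lambda_k^2+\epsilon/k)^{1/2}$. The difference of the two minima is at most

- $\sum_{i\le k}E_i(y)$ for $y<\lambda_k$, because $H(y)\ge k$ and $\phi_\alpha\ge0$;
- $k$ for $\lambda_k\le y\le y_1$;
- $\sum_iE_i(y)$ for $y>y_1$.

The middle range contributes at most $\epsilon$. For the other two, (7.5) gives

$$yE_i(y)\lesssim\frac{\lambda_i^2}{\max(\lambda_i,y)}\left[\Big(1+\frac{|\lambda_i-y|}{\rho_0}\Big)^{-2}+\Big(1+\frac{|\lambda_i-y|}{\gamma y}\Big)^{-2}\right].$$

The second term has integral $O(\gamma\lambda_i^2)$ over $[\lambda_i/2,2\lambda_i]$. Elsewhere $|\lambda_i-y|\ge y/2$, so the rest of its integral over $[\rho_0,1]$ is $O(\gamma^2L\lambda_i^2)$. The sum over all $i$ is $O(\gamma)$, and $\gamma\le\epsilon$.

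The first term has integral $O(\rho_0\lambda_i)$. By Cauchy–Schwarz, the sum over $i\le k$ is $O(\rho_0\sqrt k)=O(\epsilon)$.

For $i>k$ we only need the range $y>y_1$. There the integral of the first term is at most

$$\frac{\lambda_i^2\rho_0^2}{y_1(y_1-\lambda_k)}\le\frac{2\lambda_i^2\rho_0^2}{y_1^2-\lambda_k^2}=2\epsilon\lambda_i^2 .$$

These sum to at most $2\epsilon$. ∎

### 7.4 Conclusion of the proof

For real $a,b$,

$$\sum_{i\le k}\big|[a-i+1]_0^1-[b-i+1]_0^1\big|=\big|[a]_0^k-[b]_0^k\big| .$$

Replacing $\hat H$ by $H$ in Step 4 would return $\max(\lambda_i^2-\rho_0^2,0)$. Lemma 5 therefore gives

$$\sum_{i\le k}|\hat\lambda_i^2-\lambda_i^2|\le k\rho_0^2+C\epsilon+\int_{\rho_0}^12y\,|\hat H(y)-\bar H(y)|\,dy,$$

and $k\rho_0^2=\epsilon^2$.

By (4.1), $\bar H$ is obtained from $\Psi$ exactly as $\hat H$ is obtained from $\hat\Psi$, and $|w_\alpha(\omega)|\lesssim1/\omega$. Lemma 4 gives

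$$\mathbb E|\hat H(y)-\bar H(y)|\lesssim k^{-0.45}(\gamma y)^{-2}.$$

The last integral thus has expectation $O(Lk^{-1/5})$. Recall that $\epsilon\ge k^{-1/8}$. By Markov's inequality and Lemma 4, this integral and $|\hat M_1-\operatorname{tr}\Sigma|$ are both at most $\epsilon$, except with probability $O(Lk^{-3/40})$.

Adding the probability $e^{-n/3}$ from Step 2 leaves a total failure probability below $k^{-1/20}$ for large $k$. Outside these events, both errors in (3.1) are $O(\epsilon)$. ∎

## References

[1] A. V. Little, M. Maggioni, L. Rosasco, Multiscale geometric methods for data sets I: Multiscale SVD, noise and curvature, Tech. Rep. MIT-CSAIL-TR-2012-029 (2012).

[2] P. W. Jones, Rectifiable sets and the traveling salesman problem, Invent. Math. 102 (1990).

[3] G. Blanchard, O. Bousquet, L. Zwald, Statistical properties of kernel principal component analysis, Machine Learning 66 (2007).

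[4] G. Valiant, P. Valiant, Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs, Proc. STOC (2011).

[5] Y. Han, J. Jiao, T. Weissman, Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance, Proc. COLT (2018), arXiv:1802.08405.

[6] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999).

[7] T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011).

[8] Y. Li, H. L. Nguyen, D. P. Woodruff, On sketching matrix norms and the top singular vector, Proc. SODA (2014).

[9] W. Kong, G. Valiant, Spectrum estimation from samples, Ann. Statist. 45 (2017), arXiv:1602.00061.

[10] Q. Wang, A unified complexity framework for quantum property testing, arXiv:2608.02600 (2026).

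[11] A. Bakshi, A. V. Singh, X. Tan, Optimal spectrum estimation, arXiv:2609.30171 (2026).

[12] A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra, Optimality and sub-optimality of PCA I: Spiked random matrix models, Ann. Statist. 46 (2018).

[13] G. Last, M. D. Penrose, Poisson process Fock space representation, chaos expansion and covariance inequalities, Probab. Theory Related Fields 150 (2011).

[14] J. Baik, J. W. Silverstein, Eigenvalues of large sample covariance matrices of spiked population models, J. Multivariate Anal. 97 (2006).

[15] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027 (2010).
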